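\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\w}{\omega}
\newcommand{\W}{\Omega}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf A Short Proof of the Separation Property for Velocity-Free Attitude Tracking on the Special Orthogonal Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper gives a short proof of the separation property of Wu and Lee for an angular velocity observer on the special orthogonal group combined with a proportional-derivative tracking controller. When the desired angular velocity is bounded, local exponential stability is obtained by adding four scalar differential inequalities with the weights $1,\delta,\delta^2,\delta^3$. The proof applies to every inertia matrix and all positive scalar gains, which removes the original restriction on the principal moments of inertia. A supplementary argument shows that, if the attitude weights are distinct, the errors converge from almost all initial conditions.
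\end{abstract}

\section{Introduction}

Attitude controllers usually feed back both the attitude and the angular velocity of a rigid body. If only the attitude is measured, the angular velocity may be replaced by the output of an observer. As the dynamics are nonlinear, stability of the resulting loop requires its own proof, and such a result is called a separation property.

The line of work considered here starts from the quaternion observer of Salcudean~\cite{Sal}. Separation properties in terms of quaternions were obtained with switching in~\cite{Chu}, and with a smooth observer and a partially strict Lyapunov function in~\cite{ATM}. Global exponential estimation is achieved by a hybrid observer on $\SO$ in~\cite{BAT}, and by a continuous observer that leaves the group in~\cite{Sar}. A related angular momentum observer is studied in~\cite{LGR}.

Wu and Lee~\cite{WL} constructed a smooth observer on $\SO$. Their main result, \cite[Proposition~4]{WL}, states that it yields exponential stability with a proportional-derivative (PD) controller, provided that
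\begin{align}
\frac{\lambda_M}{\lambda_m}<\frac{\tr[G_E]}{\|G_E\|},\label{eq:ratio}
\end{align}
where $\lambda_M,\lambda_m$ are the largest and smallest principal moments of inertia and $G_E$ is a weighting matrix of the observer. Their proof imports several bounds from earlier papers and reduces the claim to the positive definiteness of eight $2\times2$ matrices, for which two constants and the gains are adjusted. The removal of \eqref{eq:ratio} is left open there.\footnote{All comparisons refer to the arXiv text of~\cite{WL}. The later journal article~\cite{WLJ} was not consulted.}

This paper treats the same observer and controller. The proof rests on an ordering of the four error vectors: attitude estimation, angular velocity estimation, angular velocity tracking, and attitude tracking. For each of them there is a scalar function that dissipates it, up to terms that involve only earlier errors. Geometrically decreasing weights then absorb all of these terms at once. Compared with~\cite{WL}, (i) no matrix inequality, choice of gains, or imported estimate is needed, and (ii) condition \eqref{eq:ratio} disappears and more initial estimates are admitted.

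The ingredients have precedents. Three of the four functions appear in~\cite{WL}, and the two for the controller are standard~\cite{BL,Lee}. The remaining one is a cross term with the \emph{unweighted} attitude error. Such a term, with the absorption of its cubic remainder, was used by Berkane, Abdessameud and Tayebi~\cite[proof of Theorem~1]{BAT} for their hybrid observer under a bound on the angular velocity. Here it is paired with the angular momentum error, and the observer needs no such bound. Summing a chain of auxiliary functions is a Matrosov-type construction~\cite{MM}.

Section II gives the model and one elementary estimate. Section III derives the two inequalities for the observer. Section IV derives the two for the controller and proves the separation property, and Section V illustrates its hypotheses. The Appendix concerns almost global convergence only, and the proof of the separation property does not use it.

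\section{Rigid Body Attitude Dynamics}

Let $R\in\SO$ be the attitude, and let $\w$ and $\W=R^\T\w$ be the angular velocity in the inertial frame and in the body frame. The inertia matrix $J_0$ is symmetric, with eigenvalues in $[\lambda_m,\lambda_M]$, $\lambda_m>0$. Under a control moment $\tau=Ru$,
\begin{align}
\frac{d}{dt}(J\w)=\tau,\quad J=RJ_0R^\T,\quad \dot R=\hat\w R=R\hat\W,\label{eq:eom}
\end{align}
where $\hat xy=x\times y$. In the body frame, the first equation reads $J_0\dot\W=J_0\W\times\W+u$.

Matrices carry the operator norm, and $\vee$ inverts the hat map. The linear map $\sigma(A)=\frac12(A-A^\T)^\vee$ vanishes on symmetric matrices and satisfies
\begin{align*}
\sigma(\hat x)=x,\quad \|\sigma(A)\|\le\|A\|,\quad \tr[\hat xA]=-2x\cdot\sigma(A).
\end{align*}
For $F=\diag[f_1,f_2,f_3]$ with positive entries and $P\in\SO$, set $n_F=\min_{i\ne j}(f_i+f_j)$ and
\begin{align*}
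\Phi_F(P)=\tfrac12\tr[F(I-P)],\qquad e_F(P)=\sigma(PF).
\end{align*}
If $\dot P=\hat wP$, the properties of $\sigma$ give
\begin{align}
\dot\Phi_F=w\cdot e_F,\qquad \|\dot e_F\|\le\|F\|\|w\|.\label{eq:kin}
\end{align}
The next bounds are variants of known ones~\cite{Lee,WL}.

\begin{prop}\label{prop:quad}
For every $P\in\SO$,
\begin{gather*}
n_F\|P-I\|^2\le4\Phi_F\le\tr[F]\,\|P-I\|^2,\\
(n_F-\Phi_F)\Phi_F\le\|e_F\|^2\le\|F\|^2\|P-I\|^2.
\end{gather*}
In particular, $\Phi_F$, $\|e_F\|^2$ and $\|P-I\|^2$ are within constant factors of each other on any set $\Phi_F\le\psi$ with $\psi<n_F$.
\end{prop}

\begin{proof}
Write $P=\exp(\theta\hat\nu)$ with $\|\nu\|=1$, and let $m=\tr[F]-\nu^\T F\nu\in[n_F,\tr[F]]$. Rodrigues' formula gives $\Phi_F=m\sin^2\frac\theta2$ and $\|P-I\|^2=4\sin^2\frac\theta2$, hence the first line. Differentiating $\Phi_F$ in $\theta$ by \eqref{eq:kin} and squaring gives $(\nu\cdot e_F)^2=(m-\Phi_F)\Phi_F$. This and $e_F=\sigma((P-I)F)$ give the second line.
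\end{proof}

Below, $X=O(Y)$ means $\|X\|\le CY$ for a constant $C$ that depends only on $J_0$, the gains, the weights, and the fixed bounds $\bar\psi_E,\psi,B$ introduced later. It never depends on time or on the solution.

\section{Angular Velocity Observer on $\SO$}

\subsection{Estimate Frame}

Let $\bar R\in\SO$ and $\bar\w\in\R^3$ be the estimates, and let $G_E=\diag[\epsilon_1,\epsilon_2,\epsilon_3]$ have positive entries. The estimation errors of~\cite{WL} are
\begin{gather*}
Q_E=R\bar R^\T,\qquad \Psi_E=\Phi_{G_E}(Q_E),\\
e_{R_E}=e_{G_E}(Q_E),\qquad e_{\w_E}=J(\w-\bar\w).
\end{gather*}

\subsection{Observer Dynamics}

For gains $k_E,k_v>0$, the observer is
\begin{align}
\begin{aligned}
\tfrac{d}{dt}(J\bar\w)&=\tau+\tfrac12k_EJ^{-1}e_{R_E},\\
\dot{\bar R}&=\big[Q_E^\T(\bar\w+k_vJ^{-1}e_{R_E})\big]^\wedge\bar R.
\end{aligned}\label{eq:obs}
\end{align}
From \eqref{eq:eom} and the identity $(Q_E^\T x)^\wedge=Q_E^\T\hat xQ_E$,
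\begin{align}
\begin{gathered}
\dot Q_E=\hat\w_EQ_E,\qquad \w_E=J^{-1}(e_{\w_E}-k_ve_{R_E}),\\
\dot e_{\w_E}=-\tfrac12k_EJ^{-1}e_{R_E}.
\end{gathered}\label{eq:obserr}
\end{align}
Define an energy and a cross term by
\begin{align*}
\U=\|e_{\w_E}\|^2+k_E\Psi_E,\quad \C_E=-e_{\w_E}\cdot\phi,\quad \phi=\sigma(Q_E).
\end{align*}

\begin{prop}\label{prop:obs}
Along every solution, for any control moment,
\begin{align}
\dot\U\le-\frac{k_Ek_v}{\lambda_M}\|e_{R_E}\|^2.\label{eq:1}
\end{align}
If $\U(0)\le k_E\bar\psi_E$ for a fixed $\bar\psi_E<n_{G_E}$, then also $\C_E=O(\U)$ and
\begin{align}
\dot\C_E\le-\frac{1}{2\lambda_M}\|e_{\w_E}\|^2+O(\|e_{R_E}\|^2).\label{eq:2}
\end{align}
\end{prop}

\begin{proof}
By \eqref{eq:kin} and \eqref{eq:obserr}, $\dot\U=-k_Ek_v\,e_{R_E}^\T J^{-1}e_{R_E}$, which gives \eqref{eq:1}. Thus $\U\le k_E\bar\psi_E$ persists. It implies $\w_E=O(1)$ and, by Proposition~\ref{prop:quad}, $Q_E-I=O(\|e_{R_E}\|)$. Since $\phi=\sigma(Q_E-I)$ and $\dot\phi=\w_E+\sigma(\hat\w_E(Q_E-I))$,
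\begin{align}
\phi=O(\|e_{R_E}\|),\qquad \dot\phi=J^{-1}e_{\w_E}+O(\|e_{R_E}\|).\label{eq:phi}
\end{align}
Hence $\C_E=O(\U)$. Using $\dot e_{\w_E}=O(\|e_{R_E}\|)$,
\begin{align*}
\dot\C_E=-e_{\w_E}^\T J^{-1}e_{\w_E}+O(\|e_{\w_E}\|\|e_{R_E}\|+\|e_{R_E}\|^2),
\end{align*}
and Young's inequality gives \eqref{eq:2}.
\end{proof}

This is the step that avoids \eqref{eq:ratio}. The cross term of~\cite{WL} has $e_{R_E}$ in place of $\phi$. Its derivative contains the product of $J^{-1}$ with a matrix that depends on $G_E$, and the quadratic form of such a product need not be positive. With $\phi$, only $J^{-1}$ appears.

\section{Attitude Tracking without Angular Velocity Measurements}

\subsection{Attitude Tracking Controls}

Let a smooth command satisfy $\dot R_d=R_d\hat\W_d$ and
\begin{align}
\|\W_d(t)\|\le B\quad\text{for all }t\ge0.\label{eq:B}
\end{align}
This bound is implicit in~\cite{WL}, where it enters the proof through the constant $B_1^*$. Section V shows that it cannot be omitted. For a diagonal matrix $G$ with positive entries, let
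\begin{gather*}
Q=R^\T R_d,\qquad v=Q\W_d,\qquad \bar\W=R^\T\bar\w,\\
\Psi=\Phi_G(Q),\qquad e_R=-e_G(Q),\qquad e_\W=\W-v.
\end{gather*}
For gains $k_R,k_\W>0$, the velocity-free PD controller is
\begin{align}
u=-k_Re_R-k_\W(\bar\W-v)+J_0Q\dot\W_d+v\times J_0v.\label{eq:u}
\end{align}
We have $\dot Q=-\hat e_\W Q$, so $\dot v=-e_\W\times v+Q\dot\W_d$. Substituting \eqref{eq:u} into the body frame equation gives
\begin{align}
J_0\dot e_\W&=-k_Re_R-k_\W e_\W+k_\W d+\gamma,\label{eq:trk}\\
d&=\W-\bar\W=J_0^{-1}R^\T e_{\w_E},\nonumber\\
\gamma&=J_0\W\times e_\W+J_0e_\W\times v+J_0(e_\W\times v).\nonumber
\end{align}
The first term of $\gamma$ is orthogonal to $e_\W$, and the other two have opposite inner products with $e_\W$. So $e_\W\cdot\gamma=0$. Also, $\gamma=O(\|e_\W\|+\|e_\W\|^2)$ by \eqref{eq:B}. Define a second energy and cross term by
\begin{align*}
\Hc=\tfrac12e_\W^\T J_0e_\W+k_R\Psi,\qquad \C=e_R\cdot J_0e_\W.
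\end{align*}

\begin{prop}\label{prop:trk}
Under \eqref{eq:B} and \eqref{eq:u}, every solution satisfies $\C=O(\Hc)$ and
\begin{align}
\dot\Hc&\le-\tfrac12k_\W\|e_\W\|^2+O(\|e_{\w_E}\|^2),\label{eq:3}\\
\dot\C&\le-\tfrac12k_R\|e_R\|^2+O(\|e_\W\|^2+\|e_{\w_E}\|^2).\label{eq:4}
\end{align}
\end{prop}

\begin{proof}
Proposition~\ref{prop:quad} gives $\|e_R\|^2=O(\Psi)$, so $\C=O(\Hc)$. By \eqref{eq:kin}, $\dot\Psi=e_R\cdot e_\W$ and $\dot e_R=O(\|e_\W\|)$. As $e_R$ is bounded, \eqref{eq:trk} yields
\begin{align*}
\dot\Hc&=-k_\W\|e_\W\|^2+k_\W e_\W\cdot d,\\
\dot\C&=-k_R\|e_R\|^2+O\big(\|e_\W\|^2+\|e_R\|(\|e_\W\|+\|d\|)\big).
\end{align*}
Now use $\|d\|\le\|e_{\w_E}\|/\lambda_m$ and Young's inequality.
\end{proof}

By \eqref{eq:1} and \eqref{eq:3}, $\U$ is bounded and $\Hc$ grows at most linearly, so every closed-loop solution exists for all $t\ge0$.

\subsection{Separation-Type Property}

Let $\E=\U+\Hc$. By Proposition~\ref{prop:quad} and \eqref{eq:B}, $\E$ is everywhere within constant factors of
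\begin{align*}
\|R-R_d\|^2+\|\W-\W_d\|^2+\|\bar R-R\|^2+\|\bar\W-\W\|^2.
\end{align*}

\begin{prop}\label{prop:sep}
Consider \eqref{eq:eom}, \eqref{eq:obs} and \eqref{eq:u}, with any inertia matrix, any positive scalar gains, and a command satisfying \eqref{eq:B}. Fix $0<\bar\psi_E<n_{G_E}$ and $0<\psi<n_G$. There are $M,\mu>0$ such that every solution with
\begin{align}
\|e_{\w_E}(0)\|^2\le k_E(\bar\psi_E-\Psi_E(0))\label{eq:init}
\end{align}
has the following properties.
\begin{enumerate}[(i)]
\item If $\Psi\le\psi$ on $[0,t]$, then $\E(t)\le Me^{-\mu t}\E(0)$.
\item If $\Hc(0)+M\U(0)\le k_R\psi$, then $\Psi\le\psi$ for all $t\ge0$.
\end{enumerate}
The same constants serve for any initial time. In particular, the equilibrium $(R,\W,\bar R,\bar\W)=(R_d,\W_d,R,\W)$ is exponentially stable.
\end{prop}

\begin{proof}
Condition \eqref{eq:init} says that $\U(0)\le k_E\bar\psi_E$. By Propositions~\ref{prop:obs} and~\ref{prop:trk}, there are constants $0<a\le1\le L$ such that $|\C_E|\le L\U$, $|\C|\le L\Hc$, and
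\begin{align*}
\dot\U&\le-a\|e_{R_E}\|^2,\\
\dot\C_E&\le-a\|e_{\w_E}\|^2+L\|e_{R_E}\|^2,\\
\dot\Hc&\le-a\|e_\W\|^2+L\|e_{\w_E}\|^2,\\
\dot\C&\le-a\|e_R\|^2+L\|e_\W\|^2+L\|e_{\w_E}\|^2.
\end{align*}
Take $\delta=a/(4L)$, $M=3/\delta^2$, and
\begin{align*}
\V=\U+\delta\,\C_E+\delta^2\Hc+\delta^3\C.
\end{align*}
In the weighted sum of the four inequalities, each positive term is at most a quarter of the negative term in the same error vector, and no vector occurs in more than two positive terms. With $z=(e_{R_E},e_{\w_E},e_\W,e_R)$, it follows that
\begin{align}
\tfrac12\delta^2\E\le\V\le\tfrac32\E,\qquad \dot\V\le-\tfrac12a\delta^3\|z\|^2,\label{eq:V}
\end{align}
where the bounds on $\V$ use $\delta L\le\frac14$. While $\Psi\le\psi$, Proposition~\ref{prop:quad} gives $\E=O(\|z\|^2)$, because $\Psi_E\le\bar\psi_E$ always holds. Hence $\dot\V\le-\mu\V$ for some $\mu>0$, which proves (i).

Adding only the first three inequalities shows that $\U+\delta\C_E+\delta^2\Hc$ is non-increasing. Since $0\le\U+\delta\C_E\le\frac32\U$,
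\begin{align*}
k_R\Psi(t)\le\Hc(t)\le\Hc(0)+M\U(0),
\end{align*}
which proves (ii). The conditions in \eqref{eq:init} and (ii) hold whenever $\E(0)$ is small, and the constants depend on the command only through $B$. The last assertions follow.
\end{proof}

This contains \cite[Proposition~4]{WL}. The hypotheses there are \eqref{eq:ratio} and the strict form of \eqref{eq:init}, with a threshold below both $n_{G_E}$ and $\frac12(\tr[G_E]-\frac{\lambda_M}{\lambda_m}\|G_E\|)$. The proof there is carried out in the domain $\Psi<\psi$, $\Psi_E<\bar\psi_E$. Part (i) gives exponential decay throughout that domain, and part (ii) adds a condition that keeps the tracking error in it.

The same four inequalities also describe solutions with arbitrary initial errors. The first part below is the observer result stated in \cite[Proposition~2]{WL}.

\begin{prop}\label{prop:ag}
Assume, as in~\cite{WL}, that each of $G_E$ and $G$ has distinct diagonal entries.
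\begin{enumerate}[(i)]
\item For any prescribed smooth motion of the body on $[0,\infty)$, the error $(Q_E,e_{\w_E})$ converges to one of the four equilibria $(D,0)$, where $D\in\SO$ is diagonal. The equilibrium $(I,0)$ is stable. The other three are unstable and attract only a null set of initial estimates.
\item Under \eqref{eq:B} and \eqref{eq:u}, every closed-loop solution has $z\to0$. For almost every initial condition, $\E\to0$ exponentially, with a prefactor that depends on the solution.
\end{enumerate}
\end{prop}

\begin{proof}
The argument is given in the Appendix.
\end{proof}

\section{Examples}

\subsection{Elongated Bodies}

Condition \eqref{eq:ratio} forces $\lambda_M/\lambda_m<3$ for any $G_E$. It therefore fails for the body $J_0=\diag[5,1,2]$ simulated in~\cite{WL}. Proposition~\ref{prop:sep} covers this body for all positive scalar gains. The matrix gains used in those simulations are not treated here.

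\subsection{The Remaining Restrictions}

Some restriction on the tracking error is unavoidable in Proposition~\ref{prop:sep}. With exact estimates, $Q=\diag[1,-1,-1]$ and $e_\W=0$ form an equilibrium that satisfies \eqref{eq:init}.

Nor can \eqref{eq:B} be omitted. Take $J_0=I$, exact estimates, and $\W_d=(1+t)b$ for a unit vector $b$. Then $d=0$ and $\gamma=e_\W\times v=-(1+t)\dot Qb$, so \eqref{eq:trk} becomes
\begin{align*}
\frac{d}{dt}\Big(Qb+\frac{e_\W}{1+t}\Big)=-\frac{k_Re_R+k_\W e_\W}{1+t}-\frac{e_\W}{(1+t)^2}.
\end{align*}
Start at time $s$ with $e_\W=0$ and $Q=Q_0$, where $Q_0$ is fixed near $I$ and $Q_0b\ne b$. If exponential stability held uniformly in $s$, integration over $[s,\infty)$ would bound $\|b-Q_0b\|$ by a constant times $1/(1+s)$. This is false for large $s$.

\appendix[Proof of Proposition~\ref{prop:ag}]

In case (ii), let $x=(Q_E,e_{\w_E},Q,e_\W)$. In case (i), let $x=(Q_E,e_{\w_E})$, and keep only the first two entries of $z$ and the first two terms of $\V$; stability of $(I,0)$ follows from \eqref{eq:1}. In both cases $\dot x$ is a smooth function of $x$ and of a time-varying parameter in a compact set. The parameter is $R$ in case (i), and it is $(R_d,\W_d)$ in case (ii), where $R=R_dQ^\T$.

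\emph{A global cross term.} Fix any $\rho>0$. We replace $\phi$ by a function for which \eqref{eq:phi} holds on the whole forward invariant set $\U\le\rho$, with constants that depend on $\rho$. Let $N=Q_EG_E$ and
\begin{align*}
S&=Q_EG_E^2Q_E^\T-G_E^2=NN^\T-N^\T N\\
&=2(\hat e_{R_E}N^\T-N^\T\hat e_{R_E})=O(\|e_{R_E}\|).
\end{align*}
By \eqref{eq:obserr}, $\dot S=\hat\w_EG_E^2-G_E^2\hat\w_E+O(\|e_{R_E}\|)$. So the vector defined by
\begin{align*}
\hat\phi_{ij}=S_{ij}/(\epsilon_j^2-\epsilon_i^2),\qquad i\ne j,
\end{align*}
satisfies \eqref{eq:phi}. The derivation of \eqref{eq:V} used no other property of $\phi$. Hence on $\U\le\rho$ we obtain a smooth function $\V(x)$ that is comparable to $\U$ in case (i) and to $\E$ in case (ii), and that satisfies $\dot\V\le-c\|z\|^2$ for some $c>0$.

\emph{Convergence.} It follows that every solution is bounded, with $\dot z$ bounded and $\int_0^\infty\|z\|^2dt<\infty$. Therefore $z\to0$. If $e_{R_E}=0$, then $S=0$, so $Q_E$ commutes with $G_E^2$ and is diagonal. Likewise, $e_R=0$ forces $Q$ to be diagonal. The zeros of $z$ are thus finitely many equilibria, and $x$ converges to one of them.

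\emph{Undesired equilibria.} Let $x_*$ be an equilibrium at which some attitude error differs from $I$, and take $\rho>\U(x_*)$. Near $x_*$, write each attitude error as $P=\exp(\hat\xi)D$. The vectors $\xi$ and the velocity errors form coordinates $y$. With $K=\frac12(\tr[DF]I-DF)$, expansion of the exponential gives
\begin{align*}
e_F(P)&=K\xi+O(\|\xi\|^2),\\
\Phi_F(P)&=\Phi_F(D)+\tfrac12\xi^\T K\xi+O(\|\xi\|^3).
\end{align*}
The diagonal entries of $K$ have the form $\frac12(\pm f_i\pm f_j)$ with $i\ne j$. None is zero, and at least one is negative if $D\ne I$. Consequently $y=O(\|z\|)$ near $x_*$, and
\begin{align*}
\V=\V(x_*)+y^\T Wy+O(\|y\|^3)
\end{align*}
for a symmetric matrix $W$. Since the cross terms vanish when the velocity errors do, $y_*^\T Wy_*<0$ for some $y_*$.

We conclude with the usual cone argument from stable manifold theory. Write $\dot y=f(t,y)$. Then $f(t,0)=0$ and $\partial_yf=A(t)+O(\|y\|)$, with $A(t)$ bounded. The second-order terms of $\dot\V\le-c\|z\|^2$ give
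\begin{align*}
y^\T WA(t)y\le-c'\|y\|^2
\end{align*}
for some $c'>0$ and all $y,t$. So there is a small closed ball $\mathcal B$ about $y=0$, containing no other equilibrium, such that $\eta^\T W\eta$ is non-increasing for the difference $\eta$ of any two solutions in $\mathcal B$.

For an integer $\ell\ge0$, let $Z_\ell$ be the closed set of states at time $\ell$ whose solutions stay in $\mathcal B$ thereafter. Any two such solutions converge to $x_*$, so $\eta(\ell)^\T W\eta(\ell)\ge0$. Hence $Z_\ell$ meets each line parallel to $y_*$ at most once, and it is null by Fubini's theorem. In particular, $x_*$ is unstable. The flow from time $0$ to time $\ell$ is a diffeomorphism onto its image, so the preimage of $Z_\ell$ is null. These countably many preimages cover all initial conditions attracted to $x_*$.

Thus almost every solution converges to the desired equilibrium. In case (ii), such a solution eventually satisfies the conditions of Proposition~\ref{prop:sep}(ii), and from then on $\E$ decays exponentially.

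\end{document}
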